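# Gap-weighted a posteriori error estimates for discontinuous Galerkin approximations of regularized state constrained convection diffusion control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider upwind symmetric interior penalty Galerkin (SIPG) approximations of state constrained control problems for convection diffusion equations with homogeneous Dirichlet data. The constraints are treated by Moreau-Yosida or Lavrentiev regularization, and the control is discretized variationally. We weight the state residual locally, according to the gap between the discrete solution and the bounds. The resulting estimator has no consistency error. It is reliable, and efficient up to oscillation, for a correspondingly weighted error. The constants are independent of the diffusion coefficient $\varepsilon\le1$, the control cost $\omega\le1$ and the (small) regularization parameter. For regular data with a Slater point, we also bound the distance from the discrete Moreau-Yosida solution to the unregularized solution. Two examples show that the exponents of the gap and of the regularization parameter in the control error bounds are optimal.

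## 1 Introduction

This paper is concerned with computable error bounds for problems of the form

$$\text{minimize } J(y,u)\quad\text{s.t.}\quad -\varepsilon\Delta y+\beta\cdot\nabla y+\alpha y=f+u,\quad y^a\le y\le y^b,$$

where $J$ is a tracking functional with control cost $\omega$. The multipliers of such problems are in general measures [6]. One therefore often penalizes the constraint with a parameter $\delta_M$ (Moreau-Yosida regularization [12]) or imposes it on $y+\delta_Lu$ (Lavrentiev regularization [16]). An error estimator then has to cope with small diffusion and small regularization at the same time.

Yücel and Benner [21, Thms. 4.3–4.6] gave $\varepsilon$-robust reliability and efficiency estimates for both regularizations. They use piecewise linear SIPG in two dimensions and assume $\alpha-\frac12\nabla\cdot\beta\ge r_0>0$. Their Moreau-Yosida constants depend on $\delta_M$ in an unspecified way. Their Lavrentiev bound, like that of Hoppe and Kieweg [11], contains a consistency error involving the exact control and multiplier, and it controls only a regularized adjoint.

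Computable upper bounds for elliptic state constrained problems are derived in [17, 18], and the related plate obstacle problem is treated in [2, 4]. These works do not address small diffusion, and neither does the a priori analysis of discontinuous Galerkin (DG) methods in [15]. For control constraints, two-sided estimates are available in an abstract setting [14], robustly in $\varepsilon$ [1], and with a ratio $O(\omega^{-1/2})$ between the upper and lower bounds [9]. The Lavrentiev problem can be rewritten with control constraints [16], but its operators then degenerate as $\delta_L\to0$.

Put $\delta=\delta_M$ or $\delta=\delta_L^2/\omega$. We assume $\varepsilon,\omega\le1$, $\delta\le\frac14$ and homogeneous Dirichlet data. We allow two or three dimensions, any fixed polynomial degree, and $r_0=0$. The results are as follows.

- A weighted residual estimator without consistency error is equivalent, up to oscillation, to a weighted error that includes the true adjoint. The constants are independent of $\varepsilon$, $\omega$ and $\delta$ (Theorems 4.5 and 4.8). No Slater point and no structure of the active set are needed. For regular data the weight is, after smoothing and grading, $\delta^{1/4}$ plus a multiple of the square root of the discrete gap. For rough data it is $\delta^{1/4}$.
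- For regular data with a Slater point, $\delta^{1/4}$ can be replaced by any number in $(0,1]$, at the price of a computable remainder. In the Moreau-Yosida case this gives a bound for the unregularized problem with an $\varepsilon$-independent constant (Theorem 4.6).
- For the unweighted residual estimator of state and adjoint, with $\omega$ and $r_0>0$ fixed, the worst-case reliability constant for the control has the exact order $\delta_M^{-3/8}$ or $\delta_L^{-3/4}$. For the energy error of the Moreau-Yosida adjoint it has the exact order $\delta_M^{-5/8}$ (Corollary 4.7 and Example 2). In particular, the constant in [21, Thm. 4.3] cannot be independent of $\delta_M$.

The main new ingredient is the stability estimate (4.17). It controls the gradient of the adjoint error, multiplied by the square root of the gap, uniformly in $\varepsilon$ and $\delta$. It localizes a sign property that underlies the regularity theory of Caffarelli and Friedman [5], Casas, Mateos and Vexler [7], and Christof and Vexler [8]. The dual norms and residual bounds adapt the techniques of Verfürth [20] and Schötzau and Zhu [19]. The scaling by $\sqrt\omega$ is standard; see [3, 9].

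Section 2 puts both regularizations into one optimality system, and Section 3 discretizes it. Section 4 contains the estimator and its analysis. Section 5 discusses its evaluation and gives the two examples.

## 2 Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with boundary $\Gamma$, and let $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. The problem is

$$\text{minimize } J(y,u)=\tfrac12\|y-y^d\|^2+\tfrac\omega2\|u-u^d\|^2\tag{2.1}$$

over $V\times L^2(\Omega)$, subject to

$$a(y,v):=\varepsilon(\nabla y,\nabla v)+(\beta\cdot\nabla y+\alpha y,v)=(f+u,v)\quad\forall v\in V,\tag{2.2a}$$

$$y^a\le y\le y^b\quad\text{a.e. in }\Omega.\tag{2.2b}$$

Throughout, we assume

$$\begin{gathered}f,y^d,u^d\in L^2(\Omega),\quad \beta\in W^{1,\infty}(\Omega)^d,\quad \alpha,y^a,y^b\in L^\infty(\Omega),\\ y^a\le y^b,\qquad \alpha-\tfrac12\nabla\cdot\beta\ge0,\qquad 0<\varepsilon,\omega\le1.\end{gathered}\tag{2.3}$$

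Thus $a(v,v)\ge\varepsilon\|\nabla v\|^2$ on $V$. We denote the pointwise projection onto $[y^a,y^b]$ by $P$.

### 2.1 Moreau-Yosida-based regularization

Here (2.2b) is dropped and $\frac1{2\delta_M}\|y-Py\|^2$ is added to $J$. With $(\delta,\tau)=(\delta_M,0)$, the unique solution and its adjoint $p\in V$ are characterized by

$$a(y,v)=(f+u,v),\qquad a(v,p)=(y-y^d+\sigma,v)\qquad\forall v\in V,\tag{2.4a}$$

$$\omega(u-u^d)+p+\tau\sigma=0,\qquad \sigma=\delta^{-1}(\zeta-P\zeta),\qquad \zeta=y+\tau(u^d-p/\omega).\tag{2.4b}$$

### 2.2 Lavrentiev-based regularization

Here (2.2b) is replaced by $y^a\le y+\delta_Lu\le y^b$. The map $u\mapsto y+\delta_Lu$ is a strongly monotone affine isomorphism of $L^2(\Omega)$. Hence there is a unique solution with a multiplier $\sigma\in L^2(\Omega)$; cf. [16]. For any $\delta>0$, complementarity can be written as $y+\delta_Lu=P(y+\delta_Lu+\delta\sigma)$. The optimality system is therefore again (2.4), now with $(\delta,\tau)=(\delta_L^2/\omega,\delta_L)$.

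In both cases we assume from now on that

$$\delta\le\tfrac14,\qquad\text{so that}\qquad c:=\tau/\sqrt\omega\le\sqrt\delta\le\tfrac12.\tag{2.5}$$

Two further conditions are used only where stated.

**(R)** We have $y^a,y^b\in H^1(\Omega)$, $y^a\le0\le y^b$ on $\Gamma$, and $\tau\|\alpha\|_{L^\infty}\le\frac12$. There is a number $L>0$ such that $|u^d|\le L$ and, for all $0\le v\in V$,
$$a(y^a,v)-(L,v)\le(f,v)\le a(y^b,v)+(L,v).$$

**(S)** There are $\gamma>0$ and a pair $(\hat y,\hat u)$ satisfying (2.2a) with $y^a+\gamma\le\hat y+\tau\hat u\le y^b-\gamma$. We put $\hat J=J(\hat y,\hat u)$.

For instance, suppose that $f,u^d\in L^\infty(\Omega)$ and $y^a,y^b\in C^2(\bar\Omega)$, with $y^a<y^b$ on $\bar\Omega$ and $y^a<0<y^b$ on $\Gamma$. Take $\hat y\in C_c^\infty(\Omega)$ strictly between the bounds. Then both conditions hold for small $\tau$, and $L$, $\gamma^{-1}$, $\hat J$ are bounded independently of $\varepsilon,\omega,\delta$.

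## 3 Discretization of the optimal control problem

Let $\mathcal T_h$ be a conforming, shape-regular mesh of closed simplices, with faces $\mathcal F_h$ and interior faces $\mathcal F_h^0$. Diameters are denoted by $h_K$ and $h_E$. Let $V_h$ be the space of discontinuous piecewise polynomials of degree at most $k\ge1$, and let $\Pi_h$ be the $L^2$ projection onto it. Derivatives of discontinuous functions are taken elementwise. With the usual normal jumps $[\![\cdot]\!]$, averages $\{\!\{\cdot\}\!\}$, inflow boundaries $\partial K^-$ and a penalty parameter $\mu\ge1$, the upwind SIPG form is

$$\begin{aligned}a_h(z,v)={}&\varepsilon(\nabla z,\nabla v)+(\beta\cdot\nabla z+\alpha z,v)+\sum_{K}\int_{\partial K^-}\beta\cdot\mathbf n_K\,(z^e-z)v\\&-\sum_{E\in\mathcal F_h}\int_E\Big(\{\!\{\varepsilon\nabla z\}\!\}\cdot[\![v]\!]+\{\!\{\varepsilon\nabla v\}\!\}\cdot[\![z]\!]-\frac{\mu\varepsilon}{h_E}[\![z]\!]\cdot[\![v]\!]\Big).\end{aligned}$$

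Here $z^e$ is the exterior trace, which is set to zero on $\Gamma$. We consider any $y_h,p_h\in V_h$ satisfying

$$a_h(y_h,v)=(f+u_h,v),\qquad a_h(v,p_h)=(y_h-y^d+\sigma_h,v)\qquad\forall v\in V_h,\tag{3.1a}$$

$$\omega(u_h-u^d)+p_h+\tau\sigma_h=0,\quad \sigma_h=\delta^{-1}(\zeta_h-P\zeta_h),\quad \zeta_h=y_h+\tau(u^d-p_h/\omega).\tag{3.1b}$$

The relations (3.1b) hold pointwise, as in the variational discretization of Hinze [10]. If $u^d\in V_h$ and $y^d$ is approximated by $\Pi_hy^d$, this covers the discrete optimality systems of [21], where complementarity is also stated pointwise. Other discrete solutions are treated in Remark 4.9.

For piecewise $H^1$ functions $z$ we define $Az,A^*z\in V'$ by

$$\langle Az,v\rangle=(\varepsilon\nabla z-\beta z,\nabla v)+((\alpha-\nabla\cdot\beta)z,v),\qquad \langle A^*z,v\rangle=(\varepsilon\nabla z+\beta z,\nabla v)+(\alpha z,v).$$

For $z\in V$ these equal $a(z,v)$ and $a(v,z)$. For $z\in V_h$ and $v\in V_h\cap V$, elementwise integration by parts gives

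$$\langle Az,v\rangle-a_h(z,v)=\langle A^*z,v\rangle-a_h(v,z)=\sum_{E\in\mathcal F_h}\int_E\{\!\{\varepsilon\nabla v\}\!\}\cdot[\![z]\!].\tag{3.2}$$

Let $\mathcal O:V_h\to V_h\cap V$ average the values at interior Lagrange nodes and set the boundary values to zero. It is bounded in $L^\infty$. The estimate of Karakashian and Pascal [13], combined with an inverse inequality, gives

$$m_K(z)^2:=\|z-\mathcal Oz\|_{L^\infty(K)}^2\lesssim h_K^{1-d}\sum_{E\cap K\ne\emptyset}\|[\![z]\!]\|_E^2.\tag{3.3}$$

Unless stated otherwise, the constants $C$ and those hidden in $\lesssim$ depend only on $\Omega$, $k$, the shape regularity, $\|\beta\|_{W^{1,\infty}}$ and $\|\alpha\|_{L^\infty}$.

## 4 The residual-type error estimator

We first define the *discrete gap* $g$, a piecewise constant function, by

$$m_K=m_K(y_h)+\frac\tau\omega m_K(p_h),\qquad g_K=\Big(\operatorname*{ess\,inf}_K\min\{y^b-\zeta_h,\ \zeta_h-y^a\}-m_K\Big)^+.$$

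The *contact region* $\Omega_c$ is the union of the elements with $g_K=0$. Outside it, $\sigma_h=0$. If (R) holds, we set

$$\Lambda=\sqrt\omega\,L+\frac{\|p_h\|_{L^\infty}}{\sqrt\omega},\qquad \chi(x)=\min\Big\{1,\ \min_{K}\big(\sqrt{g_K/\Lambda}+\operatorname{dist}(x,K)\big)\Big\}.\tag{4.1}$$

Then $0\le\chi\le1$, $|\nabla\chi|\le1$ and $\Lambda\chi^2\le g$. If (R) is not assumed, we set $\chi=0$.

Given $\nu\in(0,1]$, a piecewise constant function $\varphi$ is an *admissible weight* if

$$\nu\le\varphi_K\le\min\{1,\ \nu+\min_K\chi\},\qquad \varphi_K\le2\varphi_{K'}\ \text{ whenever }K\cap K'\ne\emptyset.\tag{4.2}$$

The constant $\nu$ is always admissible, and every admissible weight equals $\nu$ on $\Omega_c$. We introduce the lengths

$$\ell_0=\varepsilon^{1/2}\omega^{1/4},\qquad \ell=\ell_0\varphi,\qquad \lambda_K=\min\{h_K,\ell_K\},\qquad\lambda_E=\min\{h_E,\ell_E\},$$

where $\ell_E$ is the least value of $\ell$ on the elements having $E$ as a face. The associated norms are

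$$\|v\|_{1,\ell}^2=\|v\|^2+\|\ell\nabla v\|^2,\qquad \|R\|_{-1,\ell}=\sup_{0\ne v\in V}\frac{\langle R,v\rangle}{\|v\|_{1,\ell}}.$$

The element residuals are

$$\begin{aligned}r^y&=f+u_h+\varepsilon\Delta y_h-\beta\cdot\nabla y_h-\alpha y_h,\\ r^p&=y_h-y^d+\sigma_h+\varepsilon\Delta p_h+\beta\cdot\nabla p_h-(\alpha-\nabla\cdot\beta)p_h.\end{aligned}$$

For $z\in\{y,p\}$ we put

$$\begin{aligned}j_\ell(z_h)^2&=\sum_{E\in\mathcal F_h}\frac1{\ell_E^2}\Big(\frac{\varepsilon^2}{\lambda_E}+\lambda_E\Big)\|[\![z_h]\!]\|_E^2,\qquad (\theta^z_\ell)^2=\sum_K\frac{\lambda_K^2}{\ell_K^2}\|r^z-\Pi_hr^z\|_K^2,\\ (\eta^z_\ell)^2&=\sum_K\frac{\lambda_K^2}{\ell_K^2}\|r^z\|_K^2+\sum_{E\in\mathcal F_h^0}\frac{\lambda_E}{\ell_E^2}\|[\![\varepsilon\nabla z_h]\!]\|_E^2+j_\ell(z_h)^2.\end{aligned}$$

The index $\ell_0$ denotes the same quantities with $\varphi\equiv1$. The estimator and the oscillation are

$$\eta^2=\omega(\eta_\ell^y)^2+(\eta^p_{\ell_0})^2,\qquad\theta^2=\omega(\theta_\ell^y)^2+(\theta^p_{\ell_0})^2.\tag{4.3}$$

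Besides the oscillation of the data, $\theta$ contains that of the known function $\sigma_h$.

Write $e_y=y-y_h$, and define $e_u,e_p,e_\sigma$ in the same way. We measure the error by

$$\begin{aligned}\mathcal E^2={}&\omega\|e_u\|^2+\|e_y\|_{1,\ell_0}^2+\omega^{-1}\big(\|e_p\|^2+\ell_0^2\|(\nu+\chi)\nabla e_p\|^2\big)+\delta\|e_\sigma\|^2+(g,|\sigma|)\\&+\omega\big(\|Ae_y\|_{-1,\ell}^2+j_\ell(e_y)^2\big)+\|A^*e_p-e_\sigma\|_{-1,\ell_0}^2+j_{\ell_0}(e_p)^2.\end{aligned}\tag{4.4}$$

The term $(g,|\sigma|)$ measures contact that the discrete solution has missed; compare [2]. The dual norms take the place of the convective seminorms in [19, 20, 21]. The second of them measures the error of $p_h-(A^*)^{-1}\sigma_h$ as an approximation of the regularized adjoint $p-(A^*)^{-1}\sigma$ of [11, 21].

The first two lemmas use only $0<\varphi\le1$ and the second condition in (4.2). They therefore also hold with $\varphi\equiv1$.

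**Lemma 4.1.** *Every $z\in V_h$ splits as $z=z^c+z^r$, where $z^c\in V$, $\|z^c\|_{L^\infty}\lesssim\|z\|_{L^\infty}$, $|z^r|\le m_K(z)$ on $K$, and*

$$\omega^{-1/2}\big(\|\varphi^{-2}z^r\|+\|z^r\|_{1,\ell_0}\big)+\|Az^r\|_{-1,\ell}+\|A^*z^r\|_{-1,\ell}\lesssim j_\ell(z).$$

**Proof.** On $K$ let $\vartheta=(1-\operatorname{dist}(\cdot,\partial K)/\ell_K)^+$. This function equals one on $\partial K$ and satisfies $|\nabla\vartheta|\le\lambda_K^{-1}$. Its support in $K$ has measure $\lesssim\lambda_Kh_K^{d-1}$. For polynomials $q$ of bounded degree, an inverse inequality therefore gives

$$\lambda_K^{-1}\|\vartheta q\|_K^2+\lambda_K\|\nabla(\vartheta q)\|_K^2\lesssim h_K^{d-1}\|q\|_{L^\infty(K)}^2.\tag{4.5}$$

Set $z^r=\vartheta(z-\mathcal Oz)$. Then $z^c=\mathcal Oz+(1-\vartheta)(z-\mathcal Oz)$ lies in $V$, and the pointwise bounds hold. By (4.5), (3.3) and $\lambda_K\le\ell_K$,

$$\|\ell^{-1}z^r\|+\varepsilon\|\ell^{-1}\nabla z^r\|+\varepsilon\|\ell^{-2}z^r\|\lesssim j_\ell(z).$$

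Since $\ell\le1$, the first two terms bound both dual norms. The other bounds follow from $\varepsilon\ell^{-2}=\omega^{-1/2}\varphi^{-2}$ and $\varepsilon\ell^{-1}\ge\omega^{-1/2}\ell_0$. □

The residuals $R^y=f+u_h-Ay_h$ and $R^p=y_h-y^d+\sigma_h-A^*p_h$ satisfy

$$Ae_y=e_u+R^y,\qquad A^*e_p-e_\sigma=e_y+R^p.\tag{4.6}$$

**Lemma 4.2.** *For $z\in\{y,p\}$,*
$$\|R^z\|_{-1,\ell}\lesssim\eta_\ell^z\lesssim\|R^z\|_{-1,\ell}+j_\ell(z_h)+\theta_\ell^z.$$

**Proof.** Integration by parts gives, with the upper sign for $z=y$,

$$\langle R^z,v\rangle=(r^z,v)-\sum_{E\in\mathcal F_h^0}\int_E\big([\![\varepsilon\nabla z_h]\!]\mp\beta\cdot[\![z_h]\!]\big)v\qquad\forall v\in V.\tag{4.7}$$

Let $I_h:V\to V_h\cap V$ be the Clément-type operator built from patch averages. With $\tilde K$ the patch of $K$, it satisfies (cf. [20])

$$\|v-I_hv\|_K\lesssim\min\{\|v\|_{\tilde K},h_K\|\nabla v\|_{\tilde K}\},\qquad\|\nabla I_hv\|_K\lesssim\|\nabla v\|_{\tilde K}.$$

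Together with the trace inequality $\|w\|_E^2\lesssim h_K^{-1}\|w\|_K^2+\|w\|_K\|\nabla w\|_K$ for $E\subset\partial K$, this yields

$$\frac{\ell_K}{\lambda_K}\|v-I_hv\|_K+\frac{\ell_E}{\lambda_E^{1/2}}\|v-I_hv\|_E+\ell_K\|\nabla I_hv\|_K\lesssim\|v\|_{\tilde K}+\|\ell\nabla v\|_{\tilde K}.$$

So (4.7) gives $|\langle R^z,v-I_hv\rangle|\lesssim\eta_\ell^z\|v\|_{1,\ell}$. By (3.1a), (3.2), an inverse trace inequality and $h_E^{-1}\le\lambda_E^{-1}$,

$$|\langle R^z,I_hv\rangle|=\Big|\sum_E\int_E\{\!\{\varepsilon\nabla I_hv\}\!\}\cdot[\![z_h]\!]\Big|\lesssim j_\ell(z_h)\|v\|_{1,\ell}.$$

This proves the first inequality.

For the second, let $b_K,b_E$ be the usual element and face bubbles. Put $T_1^2=\sum_K\lambda_K^2\ell_K^{-2}\|\Pi_hr^z\|_K^2$ and $v=\sum_K\lambda_K^2\ell_K^{-2}b_K\Pi_hr^z$. Then $\|v\|_{1,\ell}\lesssim T_1$, and (4.7) gives

$$T_1^2\lesssim(\Pi_hr^z,v)\lesssim(\|R^z\|_{-1,\ell}+\theta_\ell^z)T_1.$$

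On an interior face let $s_E=[\![\varepsilon\nabla z_h]\!]$, extended constantly in the normal direction, and let $v_E=\vartheta b_Es_E$. By (4.5),

$$\|v_E\|\lesssim\lambda_E^{1/2}\|s_E\|_E,\qquad\|v_E\|_{1,\ell}\lesssim\ell_E\lambda_E^{-1/2}\|s_E\|_E.$$

Put $T_2^2=\sum_E\lambda_E\ell_E^{-2}\|s_E\|_E^2$ and insert $v=\sum_E\lambda_E\ell_E^{-2}v_E$ into (4.7). We obtain

$$T_2^2\lesssim\sum_E\int_Es_Ev\lesssim\big(\|R^z\|_{-1,\ell}+T_1+\theta_\ell^z+j_\ell(z_h)\big)T_2.$$

The bounds for $T_1$ and $T_2$ prove the claim. □

Next, let $\psi$ be Lipschitz with $0\le\psi\le1$ and $|\nabla\psi|\le1$. For $v\in V$, the numbers $a(v,\psi^2v)$ and $a(\psi^2v,v)$ equal

$$\varepsilon\|\nabla(\psi v)\|^2-\varepsilon\|v\nabla\psi\|^2+\int_\Omega(\alpha-\tfrac12\nabla\cdot\beta)\psi^2v^2\mp\int_\Omega\psi\,(\beta\cdot\nabla\psi)\,v^2,$$

respectively. Hence

$$\min\{a(v,\psi^2v),\,a(\psi^2v,v)\}\ge\varepsilon\|\nabla(\psi v)\|^2-C\|v\|^2_{\{\nabla\psi\ne0\}}.\tag{4.8}$$

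**Lemma 4.3.** *If (R) holds, then for every such $\psi$ the solution of (2.4) satisfies*
$$(\psi^2\sigma,\,p+\tau\sigma)\le3\omega L\,(\psi^2,|\sigma|)+C\omega\delta\|\sigma\|^2_{\{\nabla\psi\ne0\}}.$$

**Proof.** We treat the set $\{\sigma>0\}$. The set $\{\sigma<0\}$ is handled by reversing signs and exchanging the bounds.

In the Moreau-Yosida case, $\delta\sigma^+=(y-y^b)^+\in V$. The function $\psi^2\sigma^+$ and its gradient vanish almost everywhere outside $\{y>y^b\}$. The state equation, (R) and $u=u^d-p/\omega$ thus give

$$\delta\,a(\sigma^+,\psi^2\sigma^+)=a(y-y^b,\psi^2\sigma^+)\le(2L-p/\omega,\ \psi^2\sigma^+).$$

The claim follows by applying (4.8) to the left-hand side.

In the Lavrentiev case, put $w=y-y^b-2\tau L$, so that $w^+\in V$. The mixed constraint gives $u+2L\le-w/\tau$. By (R),

$$0\le a(w^+,w^+)=a(w,w^+)\le(u+L-2\tau L\alpha,\,w^+)\le-\tau^{-1}\|w^+\|^2.$$

Hence $y\le y^b+2\tau L$. On $\{\sigma>0\}$ we have $\tau u=y^b-y$, so $u\ge-2L$ there. Consequently $p+\tau\sigma=\omega(u^d-u)\le3\omega L$ on this set. □

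**Lemma 4.4.** *If (R) and (S) hold, then*
$$\|\sigma\|_{L^1}\le N:=\frac{\hat J}{2\gamma},\qquad \omega^{-1/2}\ell_0\|\nabla p\|\le M:=\big(2\hat J+3\sqrt\omega\,LN\big)^{1/2}.$$

**Proof.** We have $y+\tau u\ge y^b$ where $\sigma>0$, and $y+\tau u\le y^a$ where $\sigma<0$. By (2.4) and the inequality $-(v,v-w)\le\frac14\|w\|^2$,

$$\gamma\|\sigma\|_{L^1}\le(\sigma,\,y-\hat y+\tau(u-\hat u))=-\omega(u-u^d,u-\hat u)-(y-y^d,y-\hat y)\le\tfrac12\hat J.$$

Lemma 4.3 with $\psi\equiv1$ gives $(\sigma,p)\le3\omega LN-\tau\|\sigma\|^2$. Since $J(y,u)\le\hat J$, we also have

$$(y-y^d,p)=-\omega(y-y^d,u-u^d)-\tau(y-y^d,\sigma)\le\sqrt\omega\,\hat J+\tfrac\tau2\hat J+\tau\|\sigma\|^2.$$

Adding these two bounds and using $\tau\le\sqrt\omega$ yields $\varepsilon\|\nabla p\|^2\le a(p,p)\le\sqrt\omega\,M^2$. □

### 4.1 Reliability estimates

**Theorem 4.5.** *Assume (2.3) and (2.5). Let $(y,u,p,\sigma)$ and $(y_h,u_h,p_h,\sigma_h)$ satisfy (2.4) and (3.1), for either regularization. Let $\chi$ be given by (4.1) if (R) holds, and let $\chi=0$ otherwise. Then, for $\nu=\delta^{1/4}$ and every admissible weight,*
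$$\mathcal E\lesssim\eta.$$
*The constant is independent of $\varepsilon,\omega,\delta,\mu,L$, the mesh size, and the data $f,y^d,u^d,y^a,y^b$.*

**Proof.** In Steps 1–3, $\nu\in(0,1]$ is arbitrary.

*Step 1: error equations.* Split $y_h=y^c+y^r$ by Lemma 4.1 with the length $\ell$, and $p_h=p^c+p^r$ with the length $\ell_0$. Put

$$Y=y-y^c,\qquad Q=\omega^{-1/2}(p-p^c),\qquad S=e_\sigma,\qquad B=\sqrt\omega A,\qquad B^*=\sqrt\omega A^*.$$

Then $Y,Q\in V$, and $\langle Bv,v\rangle\ge\ell_0^2\|\nabla v\|^2$ on $V$. From (4.6) and $\omega e_u+e_p+\tau S=0$ we get

$$BY+Q+cS=F:=\sqrt\omega\,(R^y+Ay^r)+\omega^{-1/2}p^r,\tag{4.9}$$

$$B^*Q-Y-S=G:=R^p+A^*p^r-y^r.\tag{4.10}$$

Lemmas 4.1 and 4.2 give

$$\|F\|_{-1,\ell}+\|G\|_{-1,\ell_0}+\|\varphi^{-2}y^r\|+\|y^r\|_{1,\ell_0}+\omega^{-1/2}\|p^r\|_{1,\ell_0}\lesssim\eta.\tag{4.11}$$

*Step 2: monotonicity with a gap.* Let $\xi=y^r-\tau p^r/\omega$, so that $|\xi|\le m_K$ on $K$. By (2.4b) and (3.1b),

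$$Y-cQ=\zeta-\zeta_h+\xi=\delta S+(P\zeta-P\zeta_h)+\xi.\tag{4.12}$$

Monotonicity of the normal cone gives $S(P\zeta-P\zeta_h)\ge0$ almost everywhere. On an element with $g_K>0$ we have $S=\sigma$ and $P\zeta_h=\zeta_h$. Moreover, $P\zeta=y^b$ where $\sigma>0$, and $P\zeta=y^a$ where $\sigma<0$. On such an element we thus even have $S(P\zeta-P\zeta_h)\ge(g_K+m_K)|S|$. Therefore

$$(S,Y-cQ)\ge\delta\|S\|^2+(g,|S|)-D,\qquad D:=\int_{\Omega_c}|S||\xi|.\tag{4.13}$$

Test (4.9) with $Q$ and (4.10) with $2cQ-Y$, and add. The terms $\langle BY,Q\rangle$ and $\langle B^*Q,Y\rangle$ cancel, which leaves

$$\|Y\|^2+\|Q\|^2-2c(Y,Q)+2c\langle BQ,Q\rangle+(S,Y-cQ)=\langle F,Q\rangle+\langle G,2cQ-Y\rangle.$$

Define

$$X^2=\|Y\|^2+\|Q\|^2+\delta\|S\|^2+(g,|S|)+c\,\ell_0^2\|\nabla Q\|^2.$$

By (2.5), $c\|S\|\le X$ and $c\|Q\|_{1,\ell_0}\le X$. Using $c\le\frac12$, (4.11) and (4.13), we find

$$X^2\lesssim\eta\big(\|Q\|_{1,\ell}+\|Y\|_{1,\ell_0}+X\big)+D.\tag{4.14}$$

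Testing (4.9) with $Y$ and using $\ell\le\ell_0$ gives $\ell_0^2\|\nabla Y\|^2\lesssim X^2+\eta\|Y\|_{1,\ell_0}$. Hence

$$\|Y\|_{1,\ell_0}\lesssim X+\eta.\tag{4.15}$$

*Step 3: the weighted gradient of the adjoint.* Suppose that (R) holds; otherwise $\chi=0$ and (4.17) below is trivial. Test (4.10) with $\chi^2Q$ and use (4.8):

$$\ell_0^2\|\nabla(\chi Q)\|^2\le CX^2+(S,\chi^2Q)+C\eta\big(\|Q\|+\ell_0\|\nabla(\chi Q)\|\big).\tag{4.16}$$

Both $\chi$ and $\nabla\chi$ vanish almost everywhere on $\Omega_c$, and $S=\sigma$ outside $\Omega_c$. Lemma 4.3 and the bound $\|p^c\|_{L^\infty}\lesssim\|p_h\|_{L^\infty}$ therefore give

$$(S,\chi^2Q)=\omega^{-1/2}(\chi^2\sigma,\,p-p^c)\le C\Lambda(\chi^2,|S|)+C\delta\|S\|^2\le CX^2.$$

The last inequality uses $\Lambda\chi^2\le g$. Inserting this into (4.16), we obtain

$$\ell_0\|\chi\nabla Q\|\lesssim X+\eta.\tag{4.17}$$

Put $W=\nu\ell_0\|\nabla Q\|$. Since $\varphi\le\nu+\chi$, we have $\|Q\|_{1,\ell}\lesssim X+\eta+W$. So (4.14), (4.15) and Young's inequality yield

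$$X^2\lesssim\eta^2+\eta W+D.\tag{4.18}$$

Now $e_y=Y-y^r$, $e_p=\sqrt\omega\,Q-p^r$ and $\sqrt\omega\,e_u=-\omega^{-1/2}e_p-cS$. Thus (4.11), (4.15) and (4.17) bound the first line of (4.4). The dual norms in its second line are bounded by (4.6) and Lemma 4.2, and its jump terms are part of $\eta$. Altogether,

$$\sqrt\omega\|e_u\|+\|e_y\|_{1,\ell_0}\lesssim X+\eta,\qquad\mathcal E\lesssim X+\eta+W.\tag{4.19}$$

*Step 4: the choice $\nu=\delta^{1/4}$.* Testing (4.10) with $Q$ gives

$$\ell_0^2\|\nabla Q\|^2\lesssim\delta^{-1/2}X^2+\eta\|Q\|_{1,\ell_0},$$

and hence $W\lesssim X+\eta$. Since $\varphi=\nu$ on $\Omega_c$, (4.11) gives

$$\|\xi\|_{\Omega_c}\le\nu^2\|\varphi^{-2}y^r\|+c\,\omega^{-1/2}\|p^r\|\lesssim\sqrt\delta\,\eta,$$

and hence $D\lesssim X\eta$. Now (4.18) implies $X\lesssim\eta$, and (4.19) completes the proof. □

Under (R) and (S), the parameter $\nu$ need not be tied to $\delta$. We use the computable quantities

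$$M_h=M+\omega^{-1/2}\ell_0\|\nabla p_h\|,\qquad N_h=N+\|\sigma_h\|_{L^1},\qquad m_c=\max_{K\subset\Omega_c}m_K,$$

with $m_c=0$ if $\Omega_c$ is empty.

**Theorem 4.6.** *Assume (2.3), (2.5), (R) and (S). For every $\nu\in(0,1]$ and every admissible weight, the solutions of (2.4) and (3.1) satisfy*

$$\mathcal E^2\lesssim\eta^2+\nu^2M_h^2+N_hm_c,\tag{4.20}$$

$$\omega\|e_u\|^2+\|e_y\|_{1,\ell_0}^2\lesssim\eta^2+\nu M_h\eta+N_hm_c.\tag{4.21}$$

*In the Moreau-Yosida case, the solution $(y^0,u^0)$ of the unregularized problem (2.1)–(2.2) satisfies*

$$\omega\|u^0-u_h\|^2+\|y^0-y_h\|_{1,\ell_0}^2\lesssim\eta^2+\nu M_h\eta+N_h\big(m_c+\|y_h-Py_h\|_{L^\infty}\big).\tag{4.22}$$

**Proof.** Lemma 4.4 and (4.11) give $W\le\nu M_h+C\eta$ and $D\le N_hm_c$. Inserting these bounds into (4.18) and (4.19) proves (4.20) and (4.21).

For (4.22), keep the discrete solution fixed. Repeat Steps 1–3 with the continuous Moreau-Yosida solution $(y',u',p',\sigma')$ for a parameter $\delta'\in(0,\delta]$. Equations (4.9)–(4.11) are unchanged, and (4.12) becomes

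$$Y=\delta'S+(Py'-Py_h)+\xi',\qquad\xi'=y^r-(\delta-\delta')\sigma_h.$$

The new term in $\xi'$ vanishes outside $\Omega_c$ and is bounded by $\|y_h-Py_h\|_{L^\infty}$. Thus (4.13)–(4.18) and the first bound in (4.19) hold with $\delta',\xi'$ in place of $\delta,\xi$. Since $M$ and $N$ do not depend on $\delta'$, we obtain (4.22) for $(y',u')$.

Finally,
$$J(y',u')+\frac1{2\delta'}\|y'-Py'\|^2\le J(y^0,u^0).$$
So $(y',u')$ is bounded in $V\times L^2(\Omega)$ as $\delta'\to0$, and every weak limit point is feasible and optimal. By uniqueness it equals $(y^0,u^0)$. Weak lower semicontinuity gives (4.22). □

We now return to the norms and the estimator of [21], written as in [19] and with exact data. Let $\alpha-\frac12\nabla\cdot\beta\ge r_0>0$. Put $\rho_K=\min\{h_K\varepsilon^{-1/2},r_0^{-1/2}\}$, define $\rho_E$ likewise, and set

$$\begin{aligned}|||v|||^2&=\varepsilon\|\nabla v\|^2+r_0\|v\|^2+\sum_E\frac{\mu\varepsilon}{h_E}\|[\![v]\!]\|_E^2,\\ |v|_A^2&=\sup_{0\ne w\in V}\frac{(\beta v,\nabla w)^2}{|||w|||^2}+\sum_E\Big(r_0h_E+\frac{h_E}\varepsilon\Big)\|[\![v]\!]\|_E^2,\\ (\hat\eta^z)^2&=\sum_K\rho_K^2\|r^z\|_K^2+\sum_{E\in\mathcal F_h^0}\frac{\rho_E}{\sqrt\varepsilon}\|[\![\varepsilon\nabla z_h]\!]\|_E^2+\sum_E\Big(\frac{\mu\varepsilon}{h_E}+r_0h_E+\frac{h_E}\varepsilon\Big)\|[\![z_h]\!]\|_E^2.\end{aligned}$$

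In the Lavrentiev case, $\hat\eta^p$ belongs to the full adjoint, whereas [21] uses the regularized one.

**Corollary 4.7.** *In the setting of Theorem 4.5, let $r_0>0$ and $\kappa=\min\{1,\delta^{1/4}+\min_{\bar\Omega}\chi\}$. Then*

$$\|e_u\|+|||e_y|||+|e_y|_A+\kappa\,|||e_p|||+\sqrt\delta\,|e_p|_A\lesssim\kappa^{-3/2}\hat\eta^y+\hat\eta^p\le\delta^{-3/8}\hat\eta^y+\hat\eta^p.$$

*Here the constant may also depend on $\omega$ and $r_0$, but not on $\varepsilon$ or $\delta$.*

**Proof.** The weight $\varphi\equiv\kappa$ is admissible for $\nu=\delta^{1/4}$. Replacing $\ell_0$ by $\kappa\ell_0$ multiplies each $\lambda_K$ and $\lambda_E$ by a factor in $[\kappa,1]$. Hence $\eta_\ell^y\le\kappa^{-3/2}\eta^y_{\ell_0}$.

Since $\ell_0\simeq\sqrt\varepsilon$, comparing the weights in the two cases $h\le\ell_0$ and $h>\ell_0$ gives $\eta^z_{\ell_0}\lesssim\hat\eta^z$. Theorem 4.5 therefore bounds $\mathcal E$ by $C(\kappa^{-3/2}\hat\eta^y+\hat\eta^p)$.

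The jump terms on the left-hand side of the claim are contained in $\hat\eta^y$ and $\hat\eta^p$. By the definition of $A$,

$$\sup_{0\ne w\in V}\frac{|(\beta v,\nabla w)|}{|||w|||}\lesssim\|v\|_{1,\ell_0}+\|Av\|_{-1,\ell_0},$$

and the same holds with $A^*$. It remains to note that (4.4) gives

$$\|Ae_y\|_{-1,\ell_0}+\kappa\|e_p\|_{1,\ell_0}+\sqrt\delta\,\|A^*e_p\|_{-1,\ell_0}\lesssim\mathcal E.\qquad□$$

### 4.2 Efficiency estimates

**Theorem 4.8.** *Assume (2.3) and (2.5). For either regularization, every $\nu\in(0,1]$ and every admissible weight, the solutions of (2.4) and (3.1) satisfy*
$$\eta\lesssim\mathcal E+\theta.$$
*In particular, for $\nu=\delta^{1/4}$ we have $\mathcal E+\theta\simeq\eta$, uniformly in $\varepsilon$, $\omega$ and $\delta$.*

**Proof.** By (4.6),

$$\|R^y\|_{-1,\ell}\le\|Ae_y\|_{-1,\ell}+\|e_u\|,\qquad\|R^p\|_{-1,\ell_0}\le\|A^*e_p-e_\sigma\|_{-1,\ell_0}+\|e_y\|.$$

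Since $y,p\in V$, we have $j_\ell(y_h)=j_\ell(e_y)$ and $j_{\ell_0}(p_h)=j_{\ell_0}(e_p)$. Lemma 4.2 now gives the lower bound. The equivalence follows from Theorem 4.5 and $\theta\le\eta$. □

**Remark 4.9.** Let $y_h,p_h\in V_h$ be arbitrary, for example an inexact iterate or the output of a scheme with nodal constraints. Define $u_h,\sigma_h$ by (3.1b), and let $d^y,d^p\in V_h$ be the $L^2$ representatives of the defects in (3.1a). These equations were used only for $\langle R^z,I_hv\rangle$ in Lemma 4.2, where the defect contributes at most $C\|d^z\|\|v\|$. Theorems 4.5 and 4.6 therefore remain true if $\omega\|d^y\|^2+\|d^p\|^2$ is added to $\eta^2$.

## 5 Implementation details

### 5.1 The adaptive loop

Compared with the loop **SOLVE → ESTIMATE → MARK → REFINE** of [21], the additional task is to form the weight. One computes $g_K$, then $\min_K\chi$ from (4.1), and then

$$\varphi_K=\min\Big\{1,\ \min_{K'}2^{n(K,K')}\big(\nu+\min_{K'}\chi\big)\Big\}.$$

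Here $n(K,K')$ is the least number of steps from $K$ to $K'$ through touching elements. This is the largest admissible weight, and it gives the smallest estimator.

The choice $\nu=\delta^{1/4}$ is always safe. Under (R) and (S), one may also take any larger $\nu\le1$ that passes the computable test $\nu^2M_h^2+N_hm_c\le\eta^2$. By (4.20) and Theorem 4.8, the uniform equivalence $\mathcal E+\theta\simeq\eta$ then still holds.

### 5.2 Examples

Both examples are analytical and apply to both regularizations. We take $\varepsilon=\omega=\alpha=r_0=1$, a constant field $\beta$, and $u^d=0$.

#### 5.2.1 Example 1

This example shows that the square root in (4.1) is optimal. Let the mesh be quasi-uniform with small size $h$. Fix a smooth, compactly supported function on the open reference simplex that has maximum norm one and is orthogonal to all polynomials of degree at most $k$. Let $f$ be its affine transplant to each element, so that $\|f\|\simeq1$. Take

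$$y^d=0,\qquad y^b=-y^a=g_0:=c_0h^2,\qquad\delta\le g_0^2,$$

with $c_0\in(0,1)$ to be chosen.

The zero functions solve (3.1). Condition (R) holds with $L=\Lambda=1$, and $g\equiv g_0$. The only nonzero residual is $r^y=f$, so $\eta\le\|f\|$ for every weight.

Theorem 4.5 gives $\sqrt\delta\|\sigma\|+\|p\|\lesssim\|f\|$. Since $y=P\zeta+\delta\sigma+\tau p$, it follows that $\|y\|\lesssim g_0\|f\|$, with a constant independent of $c_0$. Hence

$$(f+u,f)=(y,A^*f)\le Cg_0h^{-2}\|f\|^2=Cc_0\|f\|^2.$$

For a small fixed $c_0$ we conclude that

$$\|u-u_h\|\ge\tfrac12\|f\|\ge\tfrac12\eta.$$

So the control error alone is as large as the estimator.

If $\sqrt{g_K/\Lambda}$ in (4.1) were replaced by $(g_K/\Lambda)^s$ with $0\le s<\frac12$, the weight $\varphi\equiv g_0^s$ would be allowed. It gives $\eta=O(h^{1-2s})\to0$, so Theorem 4.5 would fail.

In the Moreau-Yosida case, (S) holds with $(\hat y,\hat u)=(0,-f)$ and $\gamma=g_0$. For $\nu=1$ we get $\eta\simeq h$, $M_h\simeq h^{-1}$ and $m_c=0$. Both sides of (4.21) are then of order one, so the term $\nu M_h\eta$ cannot be omitted.

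#### 5.2.2 Example 2

This example concerns the powers of $\delta$ in Corollary 4.7. Let $\Omega$ be convex and fix a mesh and $\mu$, on which the constants may now depend. Define $f_0\in V_h$ by $(f_0,v)=a_h(2,v)$ for all $v\in V_h$, and take

$$y^b=-y^a=1,\qquad y^d=2+\delta^{-1},\qquad f=f_0+\tau/\delta.$$

Then $y_h=2$, $p_h=0$, $\sigma_h=1/\delta$ and $u_h=-\tau/\delta$ solve (3.1). We have $\hat\eta^p=0$, while $\hat\eta^y$ is positive and independent of $\delta$. Theorem 4.5 gives $\mathcal E\lesssim\delta^{-3/8}$.

Every real $t$ satisfies $|t-2|\le3|t-Pt-1|$. Hence $|\zeta-2|\le3\delta|e_\sigma|$, and

$$\|e_y\|\le3\delta\|e_\sigma\|+\tau\|p\|\lesssim\sqrt\delta\,\mathcal E\lesssim\delta^{1/8}.$$

On $\Gamma$ we have $e_y=-2$. The multiplicative trace inequality and interpolation give

$$1\lesssim\|e_y\|\,\|e_y\|_{H^1}\lesssim\|e_y\|^{3/2}\|e_y\|_{H^2}^{1/2}.$$

Thus $\|e_y\|_{H^2}\gtrsim\delta^{-3/8}$. Since $Ay=f_0+e_u$ and $\Omega$ is convex, we also have $\|e_y\|_{H^2}\lesssim1+\|e_u\|$. For small $\delta$ it follows that

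$$\|u-u_h\|\simeq\delta^{-3/8}(\hat\eta^y+\hat\eta^p).$$

The factor is $\delta_M^{-3/8}$ or $\delta_L^{-3/4}$, respectively.

In the Moreau-Yosida case, $e_u=-p\in V$. Interpolation gives $\|e_y\|_{H^1}\lesssim\delta^{-1/8}$, and therefore

$$\delta^{-3/4}\lesssim\|e_u\|^2=a(y,e_u)-(f_0,e_u)\lesssim\delta^{-1/8}\|\nabla p\|.$$

Together with Corollary 4.7, this proves

$$|||p-p_h|||\simeq\delta_M^{-5/8}(\hat\eta^y+\hat\eta^p).$$

All data belong to $V_h$, so no oscillation or data approximation terms are present.

## 6 Conclusions

Under (2.3) and (2.5), the estimator (4.3) is equivalent to the weighted error (4.4) plus oscillation for both regularizations. The constants are independent of the diffusion, the control cost and the regularization parameter, and neither a consistency error nor a positive reaction bound is needed. The examples show that the unweighted estimator is not uniformly reliable, and that the exponent of the gap is optimal.

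The lower bound concerns the whole of (4.4), not the control error alone. The bounds of Theorem 4.6 contain computable norms of $p_h$ and $\sigma_h$, and we have not shown that these stay bounded as $\delta\to0$. This question and the convergence of the adaptive loop are left for future work.

## References

[1] Allendes, A., Otárola, E., Rankin, R.: A posteriori error estimators for stabilized finite element approximations of an optimal control problem. arXiv:1605.03927 (2016)

[2] Apushkinskaya, D.E., Repin, S.I.: Biharmonic obstacle problem: guaranteed and computable error bounds for approximate solutions. arXiv:2003.09261 (2020)

[3] Boyana, S.B., Lewis, T., Liu, S., Zhang, Y.: Dual-wind discontinuous Galerkin method for an elliptic optimal control problem with a convection-dominated state equation. arXiv:2612.27543 (2026)

[4] Brenner, S.C., Gedicke, J., Sung, L.-Y., Zhang, Y.: An a posteriori analysis of $C^0$ interior penalty methods for the obstacle problem of clamped Kirchhoff plates. arXiv:1511.08337 (2015)

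[5] Caffarelli, L.A., Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6**, 151–184 (1979)

[6] Casas, E.: Control of an elliptic problem with pointwise state constraints. SIAM J. Control Optim. **24**, 1309–1318 (1986)

[7] Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014)

[8] Christof, C., Vexler, B.: New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. ESAIM Control Optim. Calc. Var. **27**, 4 (2021)

[9] Gaspoz, F., Kreuzer, C., Veeser, A., Wollner, W.: A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170 (2025)

[10] Hinze, M.: A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput. Optim. Appl. **30**, 45–61 (2005)

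[11] Hoppe, R.H.W., Kieweg, M.: Adaptive finite element methods for mixed control-state constrained optimal control problems for elliptic boundary value problems. Comput. Optim. Appl. **46**, 511–533 (2010)

[12] Ito, K., Kunisch, K.: Semi-smooth Newton methods for state-constrained optimal control problems. Systems Control Lett. **50**, 221–228 (2003)

[13] Karakashian, O.A., Pascal, F.: A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems. SIAM J. Numer. Anal. **41**, 2374–2399 (2003)

[14] Kohls, K., Rösch, A., Siebert, K.G.: A posteriori error analysis of optimal control problems with control constraints. SIAM J. Control Optim. **52**, 1832–1861 (2014)

[15] Liu, S., Tan, Z., Zhang, Y.: Discontinuous Galerkin methods for an elliptic optimal control problem with a general state equation and pointwise state constraints. arXiv:2303.04973 (2023)

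[16] Meyer, C., Prüfert, U., Tröltzsch, F.: On two numerical methods for state-constrained elliptic control problems. Optim. Methods Softw. **22**, 871–899 (2007)

[17] Rösch, A., Siebert, K.G., Steinig, S.: Reliable a posteriori error estimation for state-constrained optimal control. Comput. Optim. Appl. **68**, 121–162 (2017)

[18] Rösch, A., Wachsmuth, D.: A-posteriori error estimates for optimal control problems with state and control constraints. Numer. Math. **120**, 733–762 (2012)

[19] Schötzau, D., Zhu, L.: A robust a-posteriori error estimator for discontinuous Galerkin methods for convection-diffusion equations. Appl. Numer. Math. **59**, 2236–2255 (2009)

[20] Verfürth, R.: Robust a posteriori error estimates for stationary convection-diffusion equations. SIAM J. Numer. Anal. **43**, 1766–1782 (2005)

[21] Yücel, H., Benner, P.: Adaptive discontinuous Galerkin methods for state constrained optimal control problems governed by convection diffusion equations. Max Planck Institute Magdeburg Preprint MPIMD/13-16 (2013)
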